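\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\alph{enumi})}
\title{Explainable $k$-Means with Oblique Cuts: The Exponent Is $2/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A decision tree with $k$ leaves is a standard way to explain a $k$-clustering. Charikar and Hu (SODA 2022) showed that with axis-parallel cuts in $d$ dimensions, the worst-case increase in the $k$-means cost is $k^{1-2/d}$, up to poly-logarithmic factors. How much of this loss is caused by the directions of the cuts, and how much by the tree itself?

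We allow arbitrary hyperplanes and find the exponent of the loss that remains. For every $\eps>0$, any $n$ points in any dimension admit a tree with $k$ leaves whose cost is $O_\eps(k^{2/5}n^\eps)$ times the unconstrained optimum. Conversely, there are inputs with at most $k^7$ points in $O(1/\eps)$ dimensions on which every such tree loses a factor $k^{2/5-\eps}$. Thus, for inputs of size polynomial in $k$, the worst-case ratio is $k^{2/5\pm o(1)}$. The upper bound inherited from axis-parallel trees was $O(k\log\log k)$.
\end{abstract}

\section{Introduction}
When a clustering is used to make decisions, one wants a rule that says why a point was put in its cluster. Dasgupta, Frost, Moshkovitz, and Rashtchian \cite{DFMR} proposed a decision tree with one leaf per cluster, in which every node compares one coordinate with a threshold. The \emph{competitive ratio} of a tree is its cost divided by the least cost of an unconstrained $k$-clustering.

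For $k$-means, the best achievable ratio can be large. Its worst case lies between $\Omega(k)$ \cite{GJPS,EMN} and $O(k\log\log k)$ \cite{GPSY}. Charikar and Hu \cite{CH} found its dependence on the dimension: it is $k^{1-2/d}$ up to poly-logarithmic factors, and $O(\log k\log\log k)$ in the plane.

These bounds combine two restrictions: the cuts are axis-parallel, and the $k$ clusters arise by recursive bisection. \emph{Oblique} trees, whose nodes use arbitrary hyperplanes, keep only the second. They have been proposed for interpretable clustering \cite{GC}, and they include the partitions made by tree-structured vector quantizers \cite{GG} and random projection trees \cite{DF}. With enough leaves they reproduce any $k$-means clustering, and they have accordingly been described as having no price \cite{AW}. With $k$ leaves, we know of no published upper bound beyond those for axis-parallel trees, and the lower bounds above rely on the coordinate directions.

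\paragraph{Our results.}
Any $k$-clustering of $n$ points, in any dimension, can be turned into an oblique tree with at most $k$ leaves at a loss of $O_\eps(k^{2/5}n^\eps)$ (Theorem~\ref{thm:ub}). The tree uses the given centroids. One may replace $n$ by $k\Delta$, where $\Delta$ is the ratio of the largest to the smallest distance between centroids. The exponent $2/5$ is smaller than the axis-parallel exponent $1-2/d$ for every $d\ge4$.

The exponent is optimal. For all large $k$ there are inputs with at most $k^7$ points in $O(1/\eps)$ dimensions on which every oblique tree with $k$ leaves has ratio at least $k^{2/5-\eps}$, whatever centroids it uses (Theorem~\ref{thm:lb}). So for each fixed $C\ge7$, the worst-case ratio over inputs with at most $k^C$ points is
\[
k^{2/5\pm o(1)} .
\]
The upper bound is an existence statement, and we claim no running time. We do not know whether the factor $n^\eps$ can be replaced by $k^\eps$. This matters only when both $n$ and $\Delta$ are super-polynomial in $k$.

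\paragraph{Technical overview.}
An oblique tree can avoid deep cuts by peeling thin caps off the current cell. Informally, suppose that the caps are $A$ times longer than they are thick. A point that falls into the wrong cap may be served from its far end, which costs a factor $A^2$. On the other hand, a cap may hold $k/A^3$ centroids, all of which its cut has to avoid. The two losses balance at $A=k^{1/5}$.

For the upper bound we sweep space by a convex surface. We shape the surface with optimal transport maps, so that it is curved where the centroids are, and we tilt it randomly at each of a bounded number of scales. We refine each cap until it is essentially two-dimensional, in the sense that it has at most about $(r_1/r_3)^2$ centroids, where $r_1\ge r_2\ge\cdots$ are its axes. The main estimate is that this happens with $\E[A^2]$ about $k^{2/5}$. Inside a cap we use the planar theorem of \cite{CH}. A further difficulty is that a cap without a centroid cannot be cut off, because there is no leaf to spare. To protect the points in such caps we adapt the forbidden regions of \cite{CH}.

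For the lower bound we place centroids on a plane and in high-dimensional clouds around it, at several scales. The centroids on the plane force the cells of the tree to be fat in the transverse directions. Cutting off fat cells is expensive in the clouds unless there are few of them. Having few cells forces fatness at the next scale, and so on, until a single cell must cover almost everything.

\paragraph{Related work.}
Laber and Murtinho \cite{LM} gave earlier dimension-dependent bounds. With $(1+\delta)k$ leaves, even axis-parallel trees have poly-logarithmic ratio for fixed $\delta$ \cite{MS}, so the leaf budget is essential. Separating convex sets by recursive straight cuts is a classical problem \cite{PT}.

We borrow several ideas. Our ellipsoids are versions of the Macbeath regions used in cap coverings \cite{BL}, and our smoothing is a log-Laplace transform as in \cite{BE}. Surrounding centroids by nearby data points is the usual device for lower bounds \cite{DFMR,LM}. The random measure in Section~\ref{sec:lb} is a finite stage of a spatially independent martingale \cite{SS}.

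\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes notation and states the results we cite. Section~\ref{sec:fixed} proves the upper bound in a fixed dimension, and Section~\ref{sec:all} extends it to all dimensions. Section~\ref{sec:lb} proves the lower bound. Appendix~\ref{sec:helper} contains helper lemmas.

\section{Preliminaries}\label{sec:prelim}
We write $|x|$ for the Euclidean norm, and $\bar x$ for $x\in\R^D$ with its last coordinate removed. An input is a multiset $X$ of $n$ points. A $k$-clustering $\mathcal C$ assigns each $x\in X$ a point $y_x$ of a set $Y$ of at most $k$ \emph{centroids}, and $\cost(\mathcal C)=\sum_x|x-y_x|^2$.

A \emph{tree} always means an oblique tree: each internal node splits its cell by a hyperplane. Each leaf carries a point, and $T(x)$ is the point carried by the leaf of $x$. The cost of $T$ is $\sum_x|x-T(x)|^2$. A \emph{tree for $Y$} has at most $|Y|$ leaves, each carrying a point of $Y$.

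For a convex function $g$, let $\partial g(x)$ be its set of subgradients, $g^*$ its convex conjugate, and $\delta_v^2g(x)=g(x+v)+g(x-v)-2g(x)$. The polar of a convex body $E$ is $E^\circ$. Besides standard facts about convex bodies and concentration, we use three results.

\begin{theorem}[{\cite[Theorem 3.1]{CH}}]\label{thm:CH}
For every $k$-clustering $\mathcal C$ in the plane, some axis-parallel tree for its centroids has cost $O(\log^2(2k))\cost(\mathcal C)$.
\end{theorem}

\begin{lemma}[\cite{AHA}]\label{lm:ot}
Let $W$ be a convex body and $Z$ a nonempty finite set in the same space. There is a convex function $\varphi$, with all subgradients in $W$, such that the sets $\partial\varphi(z)$, $z\in Z$, have disjoint interiors and volume $\vol(W)/|Z|$.
\end{lemma}
We call $\varphi$ a \emph{transport potential} from $Z$ to $W$. It is the conjugate of the piecewise linear function on $W$ that defines an equal-volume power diagram.

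\begin{lemma}[Local lemma; see {\cite[Theorem 1.1]{HSS}}]\label{lm:lll}
Let $M$ be large. Consider finitely many bad events of probability at most $M^{-3}$, each determined by at most $M$ of a family of independent variables, with each variable used by at most $M$ events. With positive probability no bad event occurs. Conditioning on this at most doubles the probability of any event determined by two of the variables.
\end{lemma}

\section{Oblique $k$-means in a fixed dimension}\label{sec:fixed}
\begin{theorem}\label{thm:fixed}
For every $D\ge3$ there is $C_D$ such that the following holds for all integers $L\ge3$ and all $m\ge m_0(D,L)$. Let $Y$ consist of at most $k$ points in the unit ball of $\R^D$, at pairwise distances at least $km^{1-L}$ and with distinct projections $\bar y$. For every finite $X$ there is a random tree $T$ for $Y$ with
\[
\E|x-T(x)|^2\le m^{C_D}k^{2/5}|x-y|^2\qquad\text{for all }x\in X,\ y\in Y .
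\]
\end{theorem}

Assume $|Y|\ge2$, so that $k\le m^L$. In this section, $C$ and $c$ are positive constants depending only on $D$, and \emph{comparable} means equal up to a factor $C$. The symbol $\lesssim$ hides a factor depending on $D$ and $L$. The symbol $\preceq$ hides a factor $m^C$. The term $o(1)$ refers to $m\to\infty$. We fix constants $1\gg b\gg a\gg\kappa$ depending only on $D$, where $\gg$ means larger by a sufficiently large factor.

Let $\Omega$ be the closed ball of radius $3$, and let $H_j=m^{-j}$. Put $f=(f_0+|\cdot|)/2$, where $f_0$ is a transport potential from $Y$ to the unit ball.

\subsection{Sweeps}
Let $g$ be convex, with all subgradients within distance $1/2$ of the last basis vector $e_D$, and suppose the domain of $g^*$ has nonempty interior. Its \emph{smoothing at height $H$} is
\[
G(x)=H\log\int e^{(\ip px-g^*(p))/H}\,dp .
\]
Let $\mu_x$ be the probability measure proportional to the integrand, and define the \emph{local norm}
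\[
\|v\|_x=H^{-1}\big(\E_{p\sim\mu_x}\ip pv^2\big)^{1/2}.
\]
The function $G$ is smooth and convex, and $\nabla G(x)$ is the mean of $\mu_x$. Smoothing is monotone in $g$ and commutes with adding constants. Also,
\begin{equation}\label{eq:basic}
|\ip{\nabla G(x)}v|\le H\|v\|_x\le\tfrac32|v|,\qquad H\|e_D\|_x\ge\tfrac12 .
\end{equation}
The next lemma is proved in Appendix~\ref{sec:helper}.

\begin{lemma}\label{lm:smooth}
The following hold for all $x$ and $v$.
\begin{enumerate}
\item Every $p\in\partial g(x)$ has $|\ip pv|\le CH\|v\|_x$. If $\|v\|_x\le c$, then $g(x+v)\le g(x)+H$. If $g(x\pm v)\le g(x)+H$ for both signs, then $\|v\|_x\le C$.
\item Let $\delta=\max\{G(x+v)-G(x),-\ip{\nabla G(x)}v\}/H$. Then $\|v\|_x\le C(\sqrt\delta+\delta)$ and $g(x+v)\le g(x)+CH(1+\delta)$.
\item If $\|v\|_x\le c$, then $|G(x+v)-G(x)|\le H$ and the norms at $x$ and $x+v$ are comparable. If $g'\ge g$ has smoothing $G'$ with $G'(x)\le G(x)+H$, then the norms of $g$ and $g'$ at $x$ are comparable.
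\item If $x\in\Omega$, $0<\eps,H\le1$, and $g-\eps|\cdot|$ is convex, then $|G(x)-g(x)|\le CH\log\frac2{\eps H}$ and $\|v\|_x\ge c\eps|v|$.
\end{enumerate}
\end{lemma}

\begin{definition}[Sweep]
A sweep of level $j\in\{0,\dots,L\}$ is a family of convex functions $g_j^t$, indexed by a compact time interval, with smoothings $G_j^t$ at height $H_j$, such that:
\begin{enumerate}
\item $g_j^t(x)$ is nondecreasing and Lipschitz in $t$, uniformly in $x$;
\item all subgradients are within $\frac14+\frac j{4L}$ of $e_D$;
\item $g_j^t-\eps_jf$ is convex, for a constant $\eps_j\gtrsim1$;
\item on $\Omega$, $G_j^t<-H_j$ at the first time and $G_j^t>0$ at the last.
\end{enumerate}
\end{definition}
For $x\in\Omega$, let $\|\cdot\|_{j,x}$ be the local norm at $x$ at the first time when $G_j^t(x)=0$, and let $B_{j,x}$ be its unit ball. By Lemma~\ref{lm:smooth}(c), this norm is comparable to the local norm at $x$ whenever $|G_j^t(x)|\le H_j$. It is also comparable to $\|\cdot\|_{j,x'}$ whenever $\|x'-x\|_{j,x}\le c$. We use both facts without further comment.

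We start with $g_0^t(x)=x_D+t+f(x)/4$ and $\eps_0=1/4$.

\subsection{Making the cuts of one level}
Given the sweep of level $j$, we construct its cuts and, if $j<L$, the next sweep. Write $G=G_j$ and $H=H_j$.

\subsubsection{Cutting}
Let $\Omega_1=\Omega$. While $\Omega_i\ne\emptyset$, let $t_i$ be the first time at which $G^{t_i}(z_i)=0$ for some $z_i\in\Omega_i$. Define \emph{cut $i$} and its \emph{cap} $R_i$ by
\begin{gather*}
\ell_i(x)=\ip{\nabla G^{t_i}(z_i)}{x-z_i}/H+\kappa^2,\qquad \Omega_{i+1}=\Omega_i\cap\{\ell_i\le0\},\\
R_i=\{x\in\Omega: G^{t_i}(x)\le0,\ \ell_i(x)\ge-2\kappa^2\}.
\end{gather*}
Write $\|\cdot\|_i=\|\cdot\|_{j,z_i}$. We have $G^{t_i}\le0$ on $\Omega_i$. By convexity $\ell_i\le G^{t_i}/H+\kappa^2$. Together with Lemma~\ref{lm:smooth}(b), this gives
\begin{equation}\label{eq:cap}
\ell_i(x)\ge-2\kappa^2\ \Rightarrow\ G^{t_i}(x)\ge-3\kappa^2H,\qquad\quad x\in R_i\ \Rightarrow\ \|x-z_i\|_i\le C\kappa .
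\end{equation}
The function $\ell_i$ is $1$-Lipschitz for $\|\cdot\|_i$, so $\|z_{i'}-z_i\|_i\ge\kappa^2$ for $i'>i$. Hence the process ends. By packing, each ball $x+cB_{j,x}$ contains at most $J$ of the $z_i$, where $J$ depends only on $D$.

\subsubsection{Forbidding}
Fix a large constant $K$. Then choose $\kappa^2\gg\rho_{2J+2}\gg\dots\gg\rho_0$ with $\rho_{s+1}^D\gg\rho_s$, all depending only on $D$. We shift the cuts in order, setting $\lambda_i=\ell_i+c_i$ with $c_i\in[\kappa^2/2,\kappa^2]$. Let
\[
S_i=\{y\in Y:\lambda_{i'}(y)<-\rho_0\text{ for all }i'<i\}\subseteq\Omega_i .
\]
For each $s\le2J+1$, split $S_i\cap R_i$ into at most $(CK/\rho_{s+1})^D$ parts of $\|\cdot\|_i$-diameter at most $\rho_{s+1}/K$. Forbid every $c_i$ for which the minimum of $\lambda_i$ on one of these parts lies in $[-\rho_0,K\rho_s]$. The forbidden values have total length less than $\kappa^2/2$, so we can choose an allowed one. Passing to the minimizer in a part shows:
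\begin{equation}\label{eq:forbid}
y\in S_i,\ -\rho_0\le\lambda_i(y)\le K\rho_s\quad\Longrightarrow\quad \|y-y'\|_i\le\rho_{s+1}/K\text{ for some }y'\in S_{i+1}.
\end{equation}

\begin{lemma}\label{lm:partner}
Let $x\in\Omega$ and $s\le J+1$, and suppose $x+\rho_sB_{j,x}$ contains a centroid. Then there are a cut $i$ and $y\in S_i$ with $x,y\in R_i$ and $\lambda_i(x),\lambda_i(y)\ge\rho_s$. Moreover, $x+\rho_{s+J}B_{j,x}$ meets $S_{i'}$ for every $i'\le i$.
\end{lemma}
\begin{proof}
Go through the cuts, keeping an index $s'$, initially $s$, and a centroid $y\in S_i$ with $\|y-x\|_{j,x}\le\rho_{s'}$. If $\lambda_i(y)<-\rho_0$, change nothing. If $\lambda_i(y)>K\rho_{s'}$, stop. Otherwise replace $y$ using \eqref{eq:forbid} and increase $s'$ by one. At each replacement $\|z_i-x\|_{j,x}\le C\kappa$, so there are at most $J$ replacements. We must stop, because $S_i$ eventually becomes empty.

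When we stop, $y\in R_i$ and $\lambda_i(x)\ge(K-C)\rho_{s'}\ge\rho_s$. It remains to show $x\in\Omega_i$. Otherwise the first $i'$ with $\ell_{i'}(x)>0$ has $i'<i$ and $x\in R_{i'}$. Then $\lambda_{i'}(y)\ge\kappa^2/2-C\rho_{s'}>0$, contradicting $y\in S_i$.
\end{proof}

\subsubsection{Updating}
For cut $i$, let $A_iH$ be the longest semi-axis of $B_{j,z_i}$, and put
\[
Y_i=Y\cap(z_i+aB_{j,z_i}),\qquad W_i=HB_{j,z_i}^\circ,\qquad \overline W_i=\{\bar p:(\bar p,0)\in W_i\}.
\]
Let $\varphi_i$ be a transport potential from $\{\bar y:y\in Y_i\}$ to $\overline W_i$ with $\varphi_i(\bar z_i)=0$. Let $\chi_i(\bar x)$ be the average of $|\bar x-\bar y|/A_i$ over $y\in Y_i$. Both are zero if $Y_i=\emptyset$. Let $f_i$ be $f$ minus a tangent affine function at $z_i$. Choose $u_i\in W_i$ uniformly and independently. With $\sigma=\rho_0^4/L$, define
\begin{equation}\label{eq:psi}
\psi_i(x)=H\lambda_i(x)+\sigma\Big[\eps_jf_i(x)+H\sqrt{1+\|x-z_i\|_i^2}+\varphi_i(\bar x)+\chi_i(\bar x)+\ip{u_i}{x-z_i}\Big].
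\end{equation}
The last four terms in the bracket are at most $H(1+\|x-z_i\|_i)$ in absolute value. The first lies between $0$ and $g_j^{t_i}(x)-g_j^{t_i}(z_i)-\ip p{x-z_i}$ for some $p\in\partial g_j^{t_i}(z_i)$. So Lemma~\ref{lm:smooth}(a,b) gives
\begin{equation}\label{eq:close}
|\psi_i(x)/H-\lambda_i(x)|\le C\sigma(1+|\lambda_i(x)|)\qquad\text{whenever }G^{t_i}(x)\le H .
\end{equation}

Now stretch the time axis. At time $t_i$ insert a closed interval $I_i$, the \emph{pause} of cut $i$, during which the sweeps of level at most $j$ stand still. Pauses of one level are disjoint and in the order of their cuts. A pause inserted into an older pause becomes part of it. From now on, $t_i$ is the start of $I_i$. Define
\[
g_{j+1}^t=\max_i\,(\psi_i-s_i(t)),
\]
where $s_i$ is a large constant before $I_i$, decreases linearly during $I_i$, and is zero afterwards. We take the constant so large that, before $I_i$, $\psi_i-s_i<-1$ on all the balls $x+B_{j,x}$, $x\in\Omega$. A cut attaining the maximum at $(t,x)$ is \emph{active} there.

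The bracket in \eqref{eq:psi} is $8$-Lipschitz, so $g_{j+1}$ has the first three properties of a sweep, with $\eps_{j+1}=\sigma\eps_j$. The fourth follows from the case $j'=j+1$ of the next lemma. For $x\in\Omega$, let $i_j^-(x)$ be the first cut of level $j$ with $\lambda_i(x)\ge-\rho_0$, and let $i_j^+(x)$ be the first with $\lambda_i(x)\ge\rho_0$. Then $x\in\Omega_i$ for $i\le i_j^+(x)$, and $x$ lies in the caps of both cuts.

\begin{lemma}\label{lm:time}
Let $x\in\Omega$ and $j<j'\le L$.
\begin{enumerate}
\item Up to the start of the pause of $i_j^-(x)$, we have $G_{j'}^t(x)<-H_{j'}$. From the end of the pause of $i_j^+(x)$ on, we have $G_{j'}^t(x)>H_{j'}$.
\item If $G_j^t(x)>0$, then $G_{j'}^t(x)>H_{j'}$. If $G_j^t(x)<-3\kappa^2H_j$, then $G_{j'}^t(x)<-H_{j'}$.
\item If $|G_{j+1}^t(x)|\le H_{j+1}$ and the level-$j$ cut $i$ is active at $(t,x)$, then $x\in R_i$.
\end{enumerate}
\end{lemma}
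\begin{proof}
First let $j'=j+1$. By Lemma~\ref{lm:smooth}(d), $|G_{j+1}^t-g_{j+1}^t|=o(H)$ on $\Omega$. For $i\le i_j^+(x)$, inequality \eqref{eq:close} applies. It gives $\psi_i(x)\le-\rho_0H/2$ if $\lambda_i(x)<-\rho_0$, and $\psi_i(x)\ge\rho_0H/2$ if $i=i_j^+(x)$. This proves (a). In (c) it shows that $i\le i_j^+(x)$ and $\lambda_i(x)\ge-\rho_0$, so $x\in R_i$. Part (b) follows from (a), since $-3\kappa^2H\le G_j^t(x)\le0$ during both pauses. For larger $j'$, iterate (b).
\end{proof}

\subsection{Choosing the level}
For $x\in\Omega$, let $r_1\ge\dots\ge r_D\ge2H_j/3$ be the semi-axes of $B_{j,x}$. Define
\[
A_j(x)=\frac{r_1}{H_j},\qquad V_j(x)=\frac{\vol B_{j,x}}{H_j^D},\qquad n_j(x)=|Y\cap(x+bB_{j,x})| .
\]
Let $n_j^*(x)$ count those centroids in $x+bB_{j,x}$ whose Euclidean distance from $x$ is at least $r_1/m$.

\begin{lemma}\label{lm:shape}
Let $j<L$ and $x,x'\in\Omega$.
\begin{enumerate}
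\item $m^{1/2}\|v\|_{j,x}\lesssim\|v\|_{j+1,x}\lesssim m\|v\|_{j,x}$. Hence $A_j\lesssim A_{j+1}\lesssim m^{1/2}A_j$ and $V_{j+1}\lesssim m^{D/2}V_j$.
\item If $\|x'-x\|_{j,x}\le b/2$, then $n_{j+1}(x')V_{j+1}(x')\lesssim n_j(x)V_j(x)$.
\item There is $K_1\lesssim1$ such that $A_{j+1}(x)>K_1A_j(x)$ implies $n_{j+1}(x)\le2n_j^*(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $i$ is active at $(t,x)$ and $|G_{j+1}^t(x)|\le H_{j+1}$. By Lemma~\ref{lm:smooth}(a), $\delta_v^2\psi_i(x)\le2H_{j+1}$ for $v\in cB_{j+1,x}$. All terms of \eqref{eq:psi} are convex, so each term $\phi$ in the bracket satisfies
\begin{equation}\label{eq:flat}
\delta_v^2\phi(x)\lesssim H_{j+1}\qquad(v\in cB_{j+1,x}).
\end{equation}

(a) Take $t$ with $G_{j+1}^t(x)=0$ and an active $i$, so $x\in R_i$. The square-root term has second difference at least $cH_j\min\{\|v\|_i,\|v\|_i^2\}$. So \eqref{eq:flat} gives the first inequality.

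For the second, $-H_j\le G_j^t(x)\le0$ by Lemma~\ref{lm:time}(b). Hence $G_j^t(x\pm v)\le H_j$ for $v\in cB_{j,x}$. Every cut with $t_{i'}\le t$ then has $\lambda_{i'}(x\pm v)\le2$, so \eqref{eq:close} gives $g_{j+1}^t(x\pm v)\le3H_j$. By convexity, $g_{j+1}^t(x\pm\frac v{4m})\le g_{j+1}^t(x)+H_{j+1}$. Apply Lemma~\ref{lm:smooth}(a).

(b) Take $t$ with $G_{j+1}^t(x')=0$. Assign each centroid $y$ counted by $n_{j+1}(x')$ to a cut $i$ active at $(t,y)$. Then $y\in R_i$, and $\|y-x'\|_{j,x}=o(1)$ by (a). So at most $J$ cuts occur, and $y\in Y_i\subseteq x+bB_{j,x}$.

Fix $i$. Apply \eqref{eq:flat} to $\varphi_i$ at one centroid assigned to $i$, and then apply Claim~\ref{cl:polar}. The subgradients of $\varphi_i$ at all centroids assigned to $i$ lie in one translate of $K'\overline W$. Here $K'\lesssim1$ and $\overline W$ is the section of $H_{j+1}B_{j+1,x'}^\circ$ by $p_D=0$. By \eqref{eq:basic}, this ellipsoid has width comparable to $1$ in direction $e_D$. So $\vol\overline W$ is comparable to $1/V_{j+1}(x')$, and likewise $\vol\overline W_i$ to $1/V_j(x)$. Each centroid takes up volume $\vol(\overline W_i)/|Y_i|$, and $|Y_i|\le n_j(x)$. This proves (b).

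(c) Take $t$ and $i$ as in (a). Then $Y_i$ contains the centroids counted by $n_{j+1}(x)$ and lies in $x+bB_{j,x}$. If $n_{j+1}(x)>2n_j^*(x)$, at least half of $Y_i$ is within distance $r=A_j(x)H_{j+1}$ of $x$. Hence $\delta_v^2\chi_i(x)\ge(|\bar v|-r)/A_i$. By \eqref{eq:flat}, $|\bar v|\lesssim r$ on $B_{j+1,x}$. By \eqref{eq:basic}, $|v_D|\le C(|\bar v|+H_{j+1})$ there. So $A_{j+1}(x)\lesssim A_j(x)$.
\end{proof}

\begin{lemma}\label{lm:tilt}
For fixed $j$, $x\in\Omega$, $v\ne0$ and $s>0$, we have $\Pr[\|v\|_{j,x}\le s]\preceq sH_j/|v|$.
\end{lemma}
\begin{proof}
Let $\omega_l=H_l\|v\|_{l,x}$, and condition on the sweep of level $l<j$. This fixes the at most $J$ cuts of that level with $x\in R_i$. For each, $\psi_i$ has a subgradient $p_i+\sigma u_i$ at $x$ with $p_i$ fixed, and $\ip{u_i}v$ has density at most $C/\omega_l$. One of these cuts is active when $G_{l+1}^t(x)=0$. For that cut, Lemma~\ref{lm:smooth}(a) gives $\omega_{l+1}\ge c|\ip{p_i+\sigma u_i}v|$.

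Thus $\Pr[\omega_{l+1}\le\eta\omega_l]\lesssim\eta$ for all $\eta$, and $(\omega_l/\omega_{l+1})^{1-1/L}$ has conditional expectation $\lesssim1$. Since $\omega_0\ge c|v|$, multiplying over $l$ gives $\Pr[\omega_j\le\eta|v|]\lesssim\eta^{1-1/L}$. By Lemma~\ref{lm:smooth}(d), this event is empty unless $\eta\gtrsim m^{-L}$. So its probability is $\lesssim m\eta$.
\end{proof}

By Lemma~\ref{lm:shape}(a,b), there is $1\le K_2\lesssim1$ such that $nV/A^3$ grows by a factor of at most $K_2$ from $(j,x)$ to $(j+1,x')$ whenever $\|x'-x\|_{j,x}\le b/2$. The \emph{level} $j(x)$ of $x\in\Omega$ is the least $j\ge2$ with
\[
n_j(x)V_j(x)\le K_2^{\,j}A_j(x)^3,
\]
or $L$ if there is none. The last part of the following lemma is the source of the exponent $2/5$.

\begin{lemma}\label{lm:level}
Fix $x\in\Omega$, and let $r_1\ge r_2\ge\cdots$ be the semi-axes of $B_{j(x),x}$.
\begin{enumerate}
\item If $x'\in\Omega$ and $\|x'-x\|_{j(x),x}\le b/2$, then $j(x')\le j(x)+1$.
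\item $n_{j(x)}(x)\lesssim(r_1/r_3)^2$.
\item $\E[A_{j(x)}(x)^2]\preceq k^{2/5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds by the choice of $K_2$. We now drop the argument $x$. Lemma~\ref{lm:smooth}(a) gives $\delta_v^2f(x)\le2H_j/\eps_j$ for $v\in cB_{j,x}$. If this inequality holds on a symmetric convex body $E$, then Claim~\ref{cl:polar} and the definition of $f_0$ give
\begin{equation}\label{eq:count}
|Y\cap(x+E/2)|\lesssim kH_j^D\vol E^\circ\lesssim kH_j^D/\vol E .
\end{equation}
In particular, $n_jV_j\lesssim k$.

For (b), note that $V_j\ge cA_j(r_3/H_j)^2$. This suffices if the inequality defining $j(x)$ holds. Otherwise $j(x)=L$ and $A_L^3\lesssim k$. Then $r_1=o(km^{1-L})$, so $n_L\le1$.

For (c), consider the indices $j$ with $2\le j+1<j(x)$ and $A_{j+1}>K_1A_j$. If there are none, then $A_{j(x)}\preceq1$ by Lemma~\ref{lm:shape}(a) and $A_0\le C$. Otherwise take the last one. Then $A_{j(x)}\preceq A_j$, and Lemma~\ref{lm:shape} gives
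\[
A_j^3\lesssim A_{j+1}^3\le n_{j+1}V_{j+1}\lesssim m^{D/2}n_j^*V_j .
\]
For a fixed $j$ and a power of two $A\ge1$, let $\mathcal E$ be the event that $A/2<A_j\le A$ and $A^3\le m^Dn_j^*V_j$. We show that
\begin{equation}\label{eq:tail}
\Pr[\mathcal E]\preceq\sqrt{k/A^5}.
\end{equation}
This proves (c), because $\sum_AA^2\min\{1,\sqrt{k/A^5}\}=O(k^{2/5})$.

Let $E=\{v:|v|\le AH_j,\ \delta_v^2f(x)\le2H_j/\eps_j\}$. Let $e$ be a longest vector of $E$, and let $Z=Y\cap(x+E/2)$. None of these is random. On $\mathcal E$ we have $cB_{j,x}\subseteq E$. So we may assume $|e|\ge cAH_j/2$ and $Z\ne\emptyset$. On $\mathcal E$, the convex hull of $cB_{j,x}$ and $e$ shows that $\vol E\gtrsim\|e\|_{j,x}\vol B_{j,x}$. By \eqref{eq:count},
\[
V_j\lesssim\frac k{|Z|\,\|e\|_{j,x}} .
\]
Let $N$ count the $y\in Z$ with $|y-x|\ge AH_j/(2m)$ and $\|y-x\|_{j,x}\le1$. On $\mathcal E$ we have $n_j^*\le N$, and hence $A^3\|e\|_{j,x}\preceq kN/|Z|$. Lemma~\ref{lm:tilt} gives $\E N\preceq|Z|/A$ and $\Pr[\|e\|_{j,x}\le s]\preceq s/A$. By Markov's inequality,
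\[
\Pr[\mathcal E]\preceq\frac sA+\frac k{A^4s}.
\]
Taking $s=\sqrt{k/A^3}$ proves \eqref{eq:tail}.
\end{proof}

\subsection{Building a decision tree}
Fix the sweeps. Order the cuts of all levels by their times $t_i$, putting the smaller level first in case of a tie. The tree uses two kinds of cuts, each with a halfspace $P_i\subseteq\{\ell_i\ge-2\kappa^2\}$.

A cut is \emph{selected} if it equals $i_{j(x)}^-(x)$ for some $x\in\Omega$, which we call a \emph{witness}. Its halfspace is $P_i=\{\ell_i\ge-\theta_i\}$, where $\theta_i\in[\frac54\kappa^2,\frac32\kappa^2]$ is chosen later. A witness lies in $P_i\cap R_i$. The \emph{home} $h(x)$ of $x\in\Omega$ is the first selected cut with $x\in P_i$.

Let $\gamma=K\rho_J$. A cut $i$ of level $j<L$ is a \emph{gap cut} if
\begin{itemize}
\item[(G1)] $R_i$ meets the cap of no selected cut of level at most $j$, and
\item[(G2)] no centroid $y$ with $i_j^+(y)\ge i$ has $\gamma\le\lambda_i(y)\le3\gamma$.
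\end{itemize}
Its halfspace is $P_i=\{\lambda_i\ge2\gamma\}$.

Start with the single unfinished cell $\R^D$. Apply the selected cuts and gap cuts in order, each to every unfinished cell that has a centroid in $P_i$. If the cell also has a centroid outside $P_i$, split it by the boundary of $P_i$. If $i$ is selected, declare the cell that now holds the centroids in $P_i$ \emph{finished}. Every cell always contains a centroid, and the cell of a centroid $y$ is finished exactly at $h(y)$. Finally, in each finished cell use the tree of Lemma~\ref{lm:inner} for its centroids. The result is a tree $T$ for $Y$.

\begin{lemma}\label{lm:home}
Let $x\in\Omega$ and $y\in Y$.
\begin{enumerate}
\item If a cut $i$ of level $j$ is not later than $h(x)$, then $G_j^{t_i}(x)\le0$. In particular, $x\in R_{h(x)}$.
\item A gap cut does not separate $x$ from $y$ if both lie in the cap of a later cut of larger level.
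\item If $h(x)=h(y)$, then $x$ and $y$ lie in the same finished cell.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The home of $x$ is not later than $i_{j(x)}^-(x)$. At the start of that cut's pause, $G_{j(x)}^t(x)\le0$. By Lemma~\ref{lm:time}(a,b), the same holds at every other level. Now use monotonicity in $t$.

(b) Let the gap cut $i$ have level $j$. By Lemma~\ref{lm:time}(a,b), $G_j^{t_i}\le0$ at both points, and $i_j^+(y)\ge i$. If $P_i$ separates them, one of them lies in $R_i$. Then $\|x-y\|_i=o(1)$ by \eqref{eq:cap} and Lemma~\ref{lm:shape}(a). So $\lambda_i(y)=2\gamma+o(1)$, contradicting (G2).

(c) Only an earlier gap cut $i$ could separate the points. By (a), one of them would lie in $R_i\cap R_{h(x)}$. By (G1), $h(x)$ has larger level than $i$, so (b) applies.
\end{proof}

The next lemma also covers points whose home contains no centroid.

\begin{lemma}\label{lm:clean}
Let $x\in\Omega$, $y\in Y$, $0\le j\le j(y)-2$, and $\|x-y\|_{j,x}\le\rho_0$. Then all centroids in the finished cell of $x$ lie in $x+B_{j,x}$.
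\end{lemma}
\begin{proof}
Lemma~\ref{lm:partner} with $s=J+1$ gives a cut $i$ of level $j$ and $y^*\in S_i$ with $x,y^*\in R_i$ and $\lambda_i(x),\lambda_i(y^*)\ge10\gamma$. This cut satisfies (G1). Otherwise a witness $x_0$ with $j(x_0)\le j$ would have $\|y-x_0\|_{j(x_0),x_0}\le C\kappa$, and Lemma~\ref{lm:level}(a) would give $j(y)\le j+1$.

By (G1) and Lemma~\ref{lm:time}(b), the halfspace of an earlier selected cut of level at most $j$ misses $R_i$. Call a selected cut or gap cut \emph{local} if its level is at least $j$. By the definition of $S_i$, Lemma~\ref{lm:time}(a), and \eqref{eq:cap}, the halfspace of a local cut before $i$ misses $S_i$.

\emph{We claim that there is $y_1\in S_i\cap R_i$ such that the first local cut $i_1$ with $y_1\in P_{i_1}$ has $t_{i_1}\in I_i$ and $x\in P_{i_1}$.} If $i$ is a gap cut, take $y_1=y^*$ and $i_1=i$.

Otherwise some centroid $z$ violates (G2). Apply Lemma~\ref{lm:partner} to $z$ with $s=0$. The cut it produces is not before $i_j^+(z)\ge i$. So some $y_1\in S_i$ has $\|y_1-z\|_{j,z}\le\rho_J$, and hence $\gamma/2\le\lambda_i(y_1)\le4\gamma$. In particular $i_j^+(y_1)=i$. The home of $y_1$ has level larger than $j$ by (G1). It starts during $I_i$, by Lemmas~\ref{lm:time}(a) and~\ref{lm:home}(a). So $t=t_{i_1}\in I_i$, the level of $i_1$ exceeds $j$, and $y_1\in R_{i_1}$. By Lemma~\ref{lm:time}(b), $G_{j+1}^t(y_1)\le0$. Thus $\psi_i(y_1)-s_i(t)\le o(H_j)$.

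Put $x'=y_1-\rho_0^2(x-y_1)\in\Omega$. Then $\lambda_i(x')\le\lambda_i(y_1)-6\rho_0^2\gamma$. For a level-$j$ cut $i'<i$, the affine function $\lambda_{i'}$ is below $-\rho_0$ at $y_1$ and at most $2$ on $y_1+cB_{j,y_1}$. Hence $\lambda_{i'}(x')\le-\rho_0/2$. Now \eqref{eq:close} gives $g_{j+1}^t(x')\le-\rho_0^3H_j$. By Lemma~\ref{lm:time}(b) and \eqref{eq:cap}, $x'\notin P_{i_1}$. Since $y_1\in P_{i_1}$ lies between $x'$ and $x$, we get $x\in P_{i_1}$. This proves the claim.

By Lemma~\ref{lm:home}(b), earlier gap cuts of level below $j$ do not separate $x$ from $y_1$. Let $i_2$ be the first cut before $i_1$ that puts $x$ and $y_1$ in different cells, or $i_1$ if there is none. Then $i_2$ is local and $x\in P_{i_2}$. After this cut, every centroid $y'$ in the cell of $x$ lies in $P_{i_2}$, and so in $R_{i_2}$ by Lemma~\ref{lm:home}(a).

At time $t_{i_2}$ we have $G_j\le0$ at $x$ and at $y'$. Their midpoint lies in $P_{i_2}$, so $G_j\ge-3\kappa^2H_j$ there, by \eqref{eq:cap} and Lemma~\ref{lm:time}(b). Lemma~\ref{lm:smooth}(b) at the midpoint gives $\|y'-x\|_{j,x}\le C\kappa\le1$.
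\end{proof}

It remains to choose the thresholds $\theta_i$. Call two selected cuts \emph{adjacent} if their caps meet. By Lemma~\ref{lm:level}(a), applied to witnesses, their levels differ by at most one. By Lemma~\ref{lm:shape}(a) and the separation of the points $z_i$, each selected cut is adjacent to at most $M=m^{D+1}$ cuts, itself included. The norms of adjacent cuts, and hence their semi-axes, agree up to $m^C$.

\begin{lemma}\label{lm:threshold}
There is a distribution of the thresholds with the following properties.
\begin{enumerate}
\item Any two thresholds have joint density at most $C$, and so does any single threshold.
\item Let $i$ be selected, and let $r_1\ge r_2\ge\cdots$ be the semi-axes for $\|\cdot\|_i$. Let $x\in R_i$ and $y\in Y\cap R_i$ satisfy $|\ell_i(x)-\ell_i(y)|\le\omega\le M^{-5}$. Suppose $P_i$ separates $x$ from $y$, and no other adjacent halfspace does. Then some centroid $y'$ has $h(y')=h(x)$ and $|y-y'|^2+r_3^2\preceq\omega r_1^2$.
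\end{enumerate}
\end{lemma}
\begin{proof}
For a selected cut $i$, let $s^*$ be the least integer with $2^{-s^*}r_1<r_3$. For $0\le s<s^*$, partition $Y\cap R_i$ into at most $C4^s$ \emph{$s$-blocks} of Euclidean diameter at most $2^{-s}r_1$. Let the $s^*$-blocks be single centroids. By Lemma~\ref{lm:level}(b), there are $\lesssim4^{s^*}$ of these.

Label a point of $R_i$ by the first adjacent cut other than $i$ whose halfspace contains it, or by ``none''. The home of the point is adjacent to $i$, so it is determined by the label and by membership in $P_i$. Split each block into classes by label. These classes do not depend on $\theta_i$.

Call $i$ \emph{bad} if, for some $s$, $\theta_i$ is within $M^{-5}4^{-s}$ of the minimum or maximum of $-\ell_i$ on a class of an $s$-block. For independent uniform thresholds this has probability $\lesssim M^{-4}\log m$. Condition on no cut being bad. Lemma~\ref{lm:lll} gives (a).

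For (b), take the largest $s\le s^*$ with $\omega\le M^{-5}4^{-s}$, and consider the class of $y$ in its $s$-block. The value $-\ell_i(y)$ is within $\omega$ of $\theta_i$, but the two extreme values on the class are not. So the class has centroids on both sides of the cut. In particular $s<s^*$, which gives $r_3^2\le4^{-s}r_1^2\preceq\omega r_1^2$. Take $y'$ in the class on the same side as $x$. The points $x,y,y'$ have the same label, so $h(y')=h(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix $x\in X$ and $y\in Y$, and condition on the sweeps. Put $w=|x-y|$, $H=H_{j(y)}$, and $A=A_{j(y)}(y)$. By Lemma~\ref{lm:level}(c), it suffices to show $\E|x-T(x)|^2\preceq A^2w^2$.

If $w>\rho_0/2$, use $|x-T(x)|\le w+2$. Otherwise apply Lemma~\ref{lm:clean} with the largest $j\le j(y)-2$ such that $w\le\rho_0H_j/2$. Together with Lemma~\ref{lm:shape}(a), it shows that always
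\begin{equation}\label{eq:worst}
|x-T(x)|\preceq A\max\{w,H\}.
\end{equation}
So we may assume that $\omega=2m^2w/H$ is at most $M^{-5}$. Then $j(x)\le j(y)+1$, so both homes have level at most $j(y)+2$. Every cut of such a level has $|\ell_i(x)-\ell_i(y)|\le\omega$.

If $h(x)=h(y)$, the points share a finished cell whose centroids lie in $R_{h(y)}$. This cell has $\preceq A^2$ centroids by Lemma~\ref{lm:level}(b). By Lemma~\ref{lm:inner}, the expected cost of $x$ is $\preceq A^2w^2$.

Otherwise let $i$ be the earlier home. Then $P_i$ separates $x$ from $y$, and $x,y\in R_i$ by Lemma~\ref{lm:home}(a). Let $\mathcal N$ consist of all cuts adjacent to a selected cut whose cap contains $y$. This set does not depend on the thresholds. It has at most $M^2$ elements, all with level within $2$ of $j(y)$.

With probability $\preceq\omega^2$, two or more cuts of $\mathcal N$ separate $x$ from $y$. The cost is then $\preceq A^2H^2$ by \eqref{eq:worst}. With probability $\preceq\omega$, only $i$ does. Then Lemmas~\ref{lm:threshold}(b), \ref{lm:home}(c) and~\ref{lm:inner} bound the expected cost by $\preceq w^2+\omega A^2H^2\preceq\omega A^2H^2$. Both cases contribute $\preceq\omega^2A^2H^2\preceq A^2w^2$.
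\end{proof}

\section{Oblique $k$-means in all dimensions}\label{sec:all}
\begin{theorem}\label{thm:ub}
For every $\eps>0$ there is $C_\eps$ such that the following holds in every dimension. Let $\mathcal C$ be a $k$-clustering of $n$ points with at least two centroids, and let $\Delta$ be the ratio of the largest to the smallest distance between centroids. Then some tree for these centroids has cost at most
\[
C_\eps\,k^{2/5}\min\{n,k\Delta\}^\eps\,\cost(\mathcal C).
\]
\end{theorem}
\begin{proof}
Fix $D\ge\max\{3,8/\eps\}$. Let $\Pi$ be a Gaussian linear map to $\R^D$ with $\E|\Pi v|^2=|v|^2$. It satisfies $\Pr[|\Pi v|\le\eta|v|]\le(C\eta)^D$. So some outcome has $\sum_x|\Pi(x-y_x)|^2\le8\cost(\mathcal C)$ and
\[
ck^{-2/D}|y-y'|\le|\Pi(y-y')|\le4k|y-y'|\qquad(y,y'\in Y),
\]
with all $\overline{\Pi y}$ distinct. After translating and scaling, Theorem~\ref{thm:fixed} applies with $m=\max\{m_0,(Ck^3\Delta)^{1/(L-1)}\}$. Pull the tree back along $\Pi$, and use
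\[
|x-T(x)|\le|x-y_x|+Ck^{2/D}|\Pi(y_x-T(x))| .
\]
The expected cost is at most $Ck^{4/D}m^{C_D}k^{2/5}\cost(\mathcal C)$. Since $C_D$ does not depend on $L$, a large $L$ gives the bound with $(k\Delta)^\eps$.

For the bound with $n^\eps$, let $\Gamma=\cost(\mathcal C)$. Discard unused centroids, so that $k\le n$. If $\Gamma=0$, any tree separating the centroids works. Otherwise keep a maximal set of centroids at pairwise distances at least $\sqrt{\Gamma/n}$, and assign each point to the nearest of them. The cost is now at most $4\Gamma$, so each point is within $2\sqrt\Gamma$ of its centroid.

If the centroids in a cell have diameter above $5k\sqrt\Gamma$, their projections on a diameter leave a gap longer than $5\sqrt\Gamma$. Cutting in the middle of this gap separates no point from its centroid. Repeat this as long as possible. Each remaining cell has one centroid or has $\Delta\le5k\sqrt n$. Apply the first bound in each cell with $\eps/3$.
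\end{proof}

\section{Lower Bound}\label{sec:lb}
The notation in this section is independent of Section~\ref{sec:fixed}. Fix $D\ge50$, let $M$ be a large integer, and put $R=M^D$. We construct an input with about $R^5$ centroids on which trees lose about $R^2$. Here $\lesssim$ hides factors depending only on $D$. A quantity is \emph{negligible} if it is $\lesssim R^{-c}$ for some $c=c(D)>0$.

\subsection{The input}
Write points as $(z,\xi)\in\R^2\times\R^{D-2}$, and identify $S=[0,1]^2$ with $S\times\{0\}$. The \emph{scales} are $\sigma\in\{M^{-2},\dots,M^{-D}\}$. For each scale put $t_\sigma=\sigma/R$ and $Q_\sigma=[-t_\sigma,t_\sigma]^{D-2}$. Let $\vol_\sigma$ be the uniform probability measure on $S\times Q_\sigma$.

Let $1/\beta$ be a large integer depending only on $D$. For each scale, divide the plane into a grid of squares of side $\sigma$, and each square into subsquares of side $\beta\sigma$. In every square choose one subsquare uniformly and independently as a \emph{core}. A core with its eight neighbors is a \emph{hole}.

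On each subsquare, let $W_\sigma$ be the indicator that it is at distance at least $\sqrt\beta\,\sigma$ from all cores of scale $\sigma$, divided by the probability of this event. Thus $\E W_\sigma=1$ and $W_\sigma\le2$. Define measures on $S$ by
\[
d\nu_\sigma=\prod_{\sigma'>\sigma}W_{\sigma'}\,dz,\qquad d\nu=\prod_{\sigma'}W_{\sigma'}\,dz .
\]
Given the cores, take two independent Poisson processes of centroids for each scale:
\begin{itemize}
\item $Y_\sigma\subset S$ has intensity $\beta^{-2}\sigma^{-3}\nu_\sigma$, restricted to the cores of scale $\sigma$;
\item $Z_\sigma\subset S\times Q_\sigma$ has intensity $R^5\vol_\sigma$, restricted to points whose $z$ lies in no hole of any scale.
\end{itemize}
Every point of $Y_\sigma$ is at distance at least $\beta\sigma$ from all centroids outside $Y_\sigma$. Call a convex set $U$ \emph{exposed} if its projection $N$ to the $z$-plane is within distance $30\operatorname{diam}N$ of the support of $\nu$.

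\begin{lemma}\label{lm:random}
With probability $1-o(1)$, the following hold at every scale.
\begin{enumerate}
\item There are $\lesssim R^5$ centroids, at pairwise distances at least $R^{-4}$. Each point of $Z_\sigma$ is at distance at least $t_\sigma/M^{13}$ from all other centroids.
\item For every $\eta\in[1/R,1]$ and every convex $N\subseteq S$ of width $h$, both $\nu(N)$ and $\sigma^3|Y_\sigma\cap N|$ differ from $\nu_\sigma(N)$ by
\[
\lesssim\eta\operatorname{area}(N)+\eta^{-2}(\sigma h+\sigma^3)\log R .
\]
\item Every exposed convex $U\subseteq S\times Q_\sigma$ with $\vol_\sigma(U)\ge M/R^5$ contains a point of $Z_\sigma$.
\item Every rectangle of size $\frac4{RM^3}\times\frac{10M^3}{R^2}$ contains $\lesssim\log R$ points of $Y_{1/R}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The expected number of pairs of centroids in $S$ at distance below $R^{-4}$ is $\lesssim R^{-2}$. A point of $Z_\sigma$ has its $\xi$-coordinate within $t_\sigma/M^{13}$ of a given value with probability $\lesssim M^{-13(D-2)}\le R^{-11}$. There are $\lesssim R^{10}$ pairs.

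(b) Condition on the cores of scales larger than $\sigma$, and fix $N$. Both $\nu(N)$ and $\sigma^3$ times the intensity of $Y_\sigma$ on $N$ have mean $\nu_\sigma(N)\lesssim\operatorname{area}(N)$. Each is a sum over squares of side $\sigma$ of nonnegative terms $\lesssim\sigma h$, and the terms split into nine independent families. Apply Bernstein's inequality, and then the Poisson tail bound. The stated error is exceeded with probability at most $R^{-C/\eta}$, for any desired constant $C$.

Every convex $N$ lies between two convex polygons with $O(1/\eta)$ vertices on a grid of polynomial size. We can take their areas to differ by at most $\eta\operatorname{area}(N)+R^{-4}$, and their widths to be $O(h+R^{-4})$; the inner one may be empty. Take a union bound over these polygons and over dyadic $\eta$.

(c) Let the projection $N$ have diameter $r$. It can meet a hole of scale $\sigma'$ only if $\sigma'=O(r/\sqrt\beta)$. A segment of length $r$ meets the holes of such a scale in length $O(\beta(r+\sigma'))=O(\sqrt\beta\,r)$. Integrating over segments parallel to a diameter, holes cover an $O(D\sqrt\beta)$ fraction of $N$.

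By convexity, every fiber of $U$ is at most a constant times the average fiber. Also, $U$ contains a simplex with a constant fraction of its volume and with vertices on a grid of polynomial size. Both constants depend on $D$ but not on $\beta$. So for small $\beta$, at least half of the simplex avoids the holes. Any such simplex misses $Z_\sigma$ with probability $e^{-\Omega(M)}$, and a union bound applies.

(d) The expected number of points is $\lesssim1$. Take a union bound over polynomially many slightly larger rectangles.
\end{proof}

Fix such an outcome. Let $k\lesssim R^5$ be at least the number of centroids. Add centroids at distance at least $1$ from all others until there are exactly $k$. Choose $\Xi_\sigma\subset Q_\sigma$ of size $R^{14}$ whose empirical measure is within $R^{-4}$ of the uniform measure on every intersection of $k$ halfspaces. A random set works, because this class has VC dimension $\lesssim k\log k$.

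Put $h_0=M^2/R^2$. The weighted input consists of every centroid, with weight $R^{12}$, and three kinds of \emph{satellites}:
\begin{itemize}
\item[(S1)] $y+(h_0v,0)$ with weight $1/(R^3M^4h_0^2)$, for $y\in Y_{1/R}$ and $v\in\{1,\dots,M\}^2$;
\item[(S2)] $y+(0,\xi)$ with weight $\sigma^3/(R^{14}t_\sigma^2)$, for $y\in Y_\sigma$ and $\xi\in\Xi_\sigma$;
\item[(S3)] $y\pm we_l$ with weight $1/(R^5w^2)$, for $y\in Z_\sigma$, $l\le D$, and powers of two $w\in[R^{-8},1]$.
\end{itemize}
Assigning each satellite to its own $y$ costs $\lesssim\log R$.

\subsection{Trees of small cost}
Suppose a tree with at most $k$ leaves has cost at most $R^2/M^{40}$. The leaf of each centroid then carries a point within $R^{-5}$ of it. By Lemma~\ref{lm:random}(a), every leaf contains exactly one centroid. If a satellite $x$ of $y$ lies in the leaf of $y'$ and $|y-y'|\ge4|x-y|$, it pays at least $|y-y'|^2/4$ per unit weight.

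Walk down from the root, always to the child that contains more of the area of $S$, until that area is below $1/2$. We do not reach a leaf sooner, by Lemma~\ref{lm:random}(b) at the largest scale. The children not taken and the last node are the \emph{pieces} $U_i$; the last node is the \emph{final} piece. The pieces partition space, and each is a union of leaves. Every node on the walk contains area at least $1/4$ of $S$.

The \emph{trace} of $U_i$ at $\xi$ is $\{z\in S:(z,\xi)\in U_i\}$. Let $N_i$ be the trace at $0$.

\begin{lemma}\label{lm:perimeter}
Fix $\xi$, and let the traces have diameters $r_i$ and areas $r_ih_i$. Then, summing over traces of positive area,
\[
\sum h_i^2/r_i=O(1),\qquad\sum h_i^{3/2}=O(1).
\]
If $I$ is a set of pieces with $\sigma^3|I|$ negligible, and $N$ is the union of their traces, then $\big|\nu(N)-\sigma^3|Y_\sigma\cap N|\big|$ is negligible. This also holds for translates of $N$.
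\end{lemma}
\begin{proof}
A trace has width at most $2h_i$ and contains a triangle of base $r_i$ and height at least $h_i/2$. Cutting it off reduces the perimeter of the remaining convex set by at least its own perimeter minus $2r_i$, which is $\Omega(h_i^2/r_i)$. This gives the first bound. Cauchy--Schwarz with $\sum r_ih_i\le1$ gives the second. By H\"older's inequality, the traces in $I$ have total width $O(|I|^{1/3})$. Summing Lemma~\ref{lm:random}(b) over them gives error $\lesssim\eta+\eta^{-2}(\sigma^3|I|)^{1/3}\log R$. Take $\eta$ to be a small negative power of $R$.
\end{proof}

From now on $r_i$ and $h_i$ refer to $N_i$. By Lemma~\ref{lm:random}(b), $\nu(S)$ and $\sigma^3|Y_\sigma|$ differ negligibly from $1$. Say that the tree is \emph{coarse at $\sigma$} if some $\lesssim(M\sigma)^{-3}$ of the sets $N_i$ cover all but a negligible part of $\nu$.

\begin{lemma}\label{lm:base}
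The tree is coarse at $1/R$.
\end{lemma}
\begin{proof}
Consider the roughly $M^2R^3$ satellites (S1), and let $q=1/(RM^3)$. Call a satellite of $y$ \emph{lost} if the centroid $y'$ in its leaf has $|y-y'|>q$. A lost fraction $\phi$ costs $\gtrsim\phi R^2/M^{12}$, so $\phi$ is negligible. By Lemma~\ref{lm:random}(d), so is the fraction outside $S$.

For every other satellite, $y'\in Y_{1/R}$ lies in the same set $N_i$ as the satellite. Suppose $h_i\le h_0$. Given $y'$, the set $N_i$ lies in a fixed strip of width $2h_0$. The point $y$ is within $q$ of $y'$ and within $2Mh_0$ of the strip. By Lemma~\ref{lm:random}(d), there are $\lesssim\log R$ choices of $y$, and each has $O(M)$ satellites in the strip. So this case covers $\lesssim MR^3\log R$ satellites, a negligible fraction.

Only $O(h_0^{-3/2})=O((R/M)^3)$ sets $N_i$ have $h_i>h_0$. Let $N$ be their union. For some $v$, the translate $N-h_0v$ contains all but a negligible fraction of $Y_{1/R}$. By Lemma~\ref{lm:perimeter}, it contains all but a negligible part of $\nu$. The density of $\nu$ is bounded, and it is constant on grid squares of side $\beta/R$. So translating by $h_0v$ changes the measure of any set by $\lesssim M^3/R$.
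\end{proof}

\begin{lemma}\label{lm:step}
If the tree is coarse at $\sigma$, then the non-final sets $N_i$ of area at most $(M^2\sigma)^3$ have negligible total $\nu$-measure.
\end{lemma}
\begin{proof}
Write $t=t_\sigma$ and $Q=Q_\sigma$. Let $I$ be the set of pieces containing a point of $Y_\sigma$. By coarseness and Lemma~\ref{lm:perimeter}, all but a negligible fraction of $Y_\sigma$ lies in $\lesssim(M\sigma)^{-3}$ pieces. So $\sigma^3|I|$ is negligible, and in particular $|I|\le R^3$.

\emph{Step 1: the pieces in $I$ cover almost all of $S\times Q$.}
If a fraction $\phi$ of the satellites (S2) of scale $\sigma$ lies outside these pieces, the cost is $\gtrsim\phi\sigma^2/t^2=\phi R^2$. So $\phi$ is negligible. Apply Lemma~\ref{lm:perimeter} at every $\xi\in\Xi_\sigma$ and average. Then replace $\Xi_\sigma$ by the uniform measure on $Q$, with error $\lesssim|I|R^{-4}$. Writing $p_i(z)$ for the fraction of the fiber $\{z\}\times Q$ in $U_i$, we find that
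\begin{equation}\label{eq:cover}
\int\Big(1-\sum_{i\in I}p_i(z)\Big)\,d\nu(z)\quad\text{is negligible.}
\end{equation}

\emph{Step 2: the cost of cutting the cloud.}
For a non-final piece, let $L_i(w)$ be the part of $U_i\cap(S\times Q)$ within distance $w$ of the hyperplane that cut it off. Suppose that for some set of pieces, $w_i\in[R^{-8},t/M^{14}]$ and $L_i(w_i)$ is exposed with $\vol_\sigma L_i(w_i)\ge M/R^5$. By Lemma~\ref{lm:random}(c), each such layer contains a point of $Z_\sigma$, and these points are distinct. Each has a satellite (S3) beyond the hyperplane at distance at most $2\sqrt D\,w_i$. By Lemma~\ref{lm:random}(a), that satellite costs $\gtrsim t^2/(M^{26}R^5w_i^2)$. Hence
\begin{equation}\label{eq:cloud}
\sum_i t^2/w_i^2\lesssim R^7/M^{14}.
\end{equation}

\emph{Step 3: almost every fiber lies mostly in one piece.}
Let $p_i'(z)$ be the fraction of the fiber in the pieces after $U_i$ on the walk. Put $u_i=\int\min\{p_i,p_i'\}\,d\nu$. We use the isoperimetric inequality of \cite{LS}: if two subsets of a convex body of diameter $d$ are at distance $w$, the rest of the body has volume at least $w/d$ times the smaller of their volumes. Applied in each fiber of the parent of $U_i$, it gives $\vol_\sigma L_i(w)\gtrsim u_iw/t$ for $w\le t$. It also shows that $L_i(w)$ is exposed if $u_i>0$.

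So for $u_i\ge R^{-4}$, we may take $w_i=CMt/(R^5u_i)$ in \eqref{eq:cloud}, with $C=C(D)$ large. These pieces therefore have $\sum u_i^2\lesssim R^{-3}M^{-12}$. By Cauchy--Schwarz, $\sum_{i\in I}u_i\lesssim M^{-6}+1/R$.

Consider a fiber with $\sum_{i\in I}p_i\ge0.95$ and all $p_i<0.9$. The pieces with $p_i'<0.02$ fill less than $0.92$ of it. So $\sum_{i\in I}\min\{p_i,p_i'\}\ge0.02\cdot0.03$, and such fibers have negligible measure. By \eqref{eq:cover}, for all $z$ outside a set of negligible $\nu$-measure, some $i\in I$ has $p_i(z)\ge0.9$.

Call $i\in I$ \emph{fat} if $p_i(z)\ge0.9$ for some $z$ in the support of $\nu$. For any such $z$, we have $U_i\supseteq\{z\}\times(Q/D)$. Indeed, a halfspace containing a point of $Q/D$ contains at least a fraction $\frac12(1-1/D)^{D-2}>0.1$ of $Q$. In particular, the sets $N_i$ of fat pieces cover all but a negligible part of $\nu$.

\emph{Step 4: fat pieces are large.}
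The fat pieces with $a_i=r_ih_i<R^{-4}$ have total area at most $1/R$. Consider any other non-final fat piece, with $z$ as above. Let $\lambda$ be the affine function defining its cut, nonnegative on $U_i$ and with unit gradient along $S$.

The sibling of $U_i$ contains area at least $1/4$ of $S$. It therefore contains a disc of radius $1/16$, whose center has $\lambda\le-1/16$. The chord of the cut is the part of the line $\lambda=0$ in the parent's trace. Taking convex hulls of the disc with points of $N_i$ shows that each such point is within $12$ chord lengths of the chord. So the chord has length at least $r_i/25$. Consequently $\lambda=O(h_i)$ on $N_i$, and each $L_i(w)$ is exposed.

The set $\frac12N_i+\frac12(\{z\}\times(Q/D))$ lies in $U_i$ and has $\vol_\sigma\gtrsim a_i$. On it, $0\le\lambda\le O(h_i)$, because $\lambda$ is nonnegative on the symmetric set $\{z\}\times(Q/D)$. Apply Brunn's concavity theorem to the sections $\{\lambda=s\}$ of the parent cell in $S\times Q$. This body reaches $\lambda=-1/16$. So for $0\le s\le s'=O(h_i)$, the section at $s$ is $\gtrsim$ the section at $s'$. Hence $\vol_\sigma L_i(w)\gtrsim a_iw/h_i=r_iw$ for $w\le h_i$.

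Take $w_i=CM/(R^5r_i)$ in \eqref{eq:cloud}. This is allowed, because $a_i\ge R^{-4}$ and $r_i,t\ge R^{-2}$. We obtain
\[
\sum r_i^2\lesssim\frac1{M^{12}R^3t^2}\le\frac1{M^{12}\sigma}.
\]
Finally, $a_i^{4/5}=(h_i^2/r_i)^{2/5}(r_i^2)^{3/5}$. Sum over those pieces under consideration with $a_i\le(M^2\sigma)^3$. By H\"older's inequality and Lemma~\ref{lm:perimeter},
\[
\sum a_i\lesssim(M^2\sigma)^{3/5}\,(M^{12}\sigma)^{-3/5}=M^{-6}.
\]
Since $\nu$ has bounded density, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:lb}
For every $\eps\in(0,1)$ and all sufficiently large $k$, there is an input of at most $k^7$ points in $O(1/\eps)$ dimensions on which every tree with at most $k$ leaves has competitive ratio at least $k^{2/5-\eps}$.
\end{theorem}
\begin{proof}
Take $D=\max\{50,\lceil9/\eps\rceil\}$. Take the largest $M$ for which the bound on the number of centroids in Lemma~\ref{lm:random}(a) is at most $k$. Then $R^5\lesssim k\lesssim R^5$.

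Suppose a tree has cost at most $R^2/M^{40}$. It is coarse at $1/R$ by Lemma~\ref{lm:base}. At most $(M^2\sigma)^{-3}$ of the sets $N_i$ have area above $(M^2\sigma)^3$. So by Lemma~\ref{lm:step}, coarseness at $\sigma$ implies coarseness at $M\sigma$. After $D-2$ steps, the tree is coarse at $\sigma=M^{-2}$. Lemma~\ref{lm:step} now says that the final piece has $\nu$-measure $1-o(1)$. But its area is below $1/2$, and at this scale $\nu_\sigma$ is area. This contradicts Lemma~\ref{lm:random}(b).

So the ratio is $\gtrsim R^2/(M^{40}\log R)\gtrsim k^{(2-41/D)/5}$. Multiply all weights by $R^{13}$ and round them up to integer multiplicities. This changes the ratio by a factor of at most $2$ and gives $\lesssim R^{30}\lesssim k^6$ points.
\end{proof}

\appendix
\section{Helper lemmas and claims}\label{sec:helper}
\begin{claim}\label{cl:polar}
Let $\varphi$ be convex, let $E$ be a symmetric convex body, and suppose $\delta_v^2\varphi(x)\le h$ for all $v\in E$. If $p\in\partial\varphi(x)$ and $y\in x+E/2$, then $\partial\varphi(y)\subseteq p+2hE^\circ$.
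\end{claim}
\begin{proof}
On $x+E$, the function $\varphi(\cdot)-\varphi(x)-\ip p{\cdot-x}$ lies in $[0,h]$. So every $p'\in\partial\varphi(y)$ has $\ip{p'-p}v\le h$ for all $v\in E/2$.
\end{proof}

\begin{lemma}\label{lm:inner}
Let $Z$ consist of $N\ge1$ points in an ellipsoid in $\R^D$ whose third longest semi-axis is $r_3$. For every finite $X$ there is a random tree for $Z$ such that, for all $x\in X$ and $y\in Z$,
\[
\E|x-T(x)|^2\le C\log^3(2N)\,\min\big\{N|x-y|^2,\ |x-y|^2+r_3^2\big\}.
\]
\end{lemma}
\begin{proof}
Assume $N\ge2$. Write $v=(v',v'')$, where $v'\in\R^2$ is the component along the two longest axes. Let $\pi v=v'+\Gamma v''$, where the entries of $\Gamma$ are independent and uniform in $[-1,1]$. Always $|\pi v|\le C|v|$, and $|v|\le|\pi v|+Cr_3$ for $v\in Z-Z$. Also $\Pr[|\pi v|\le\eta|v|]\le C\eta^2$. Indeed, if $|v''|\ge c|v|$ then $\pi v$ has density at most $C/|v|^2$, and otherwise $|\pi v|\ge|v|/2$.

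Hence $F_y=\max_{y'\ne y}|y-y'|^2/|\pi(y-y')|^2$ satisfies $\Pr[F_y>s]\le CN/s$. Condition on $\max_yF_y\le2CN^2$, which has probability at least $1/2$. Then $\E F_y=O(N\log(2N))$.

Fix $\pi$. Theorem~\ref{thm:CH} applies to the points $\pi x$ with any multiplicities, and there are finitely many maps from $X$ to $Z$. By the minimax theorem, some random planar tree for $\pi Z$ satisfies
\[
\E|\pi x-\pi T(x)|^2\le C\log^2(2N)\min_{y\in Z}|\pi x-\pi y|^2\qquad\text{for every }x\in X,
\]
where $T$ is its pullback. Now use $|x-T(x)|\le|x-y|+|y-T(x)|$. The last term is at most $\sqrt{F_y}\,|\pi(y-T(x))|$, and also at most $|\pi(y-T(x))|+Cr_3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:smooth}]
Let $U_x(p)=(g(x)+g^*(p)-\ip px)/H$ and $K_x=\{U_x\le1\}$. The function $U_x$ is convex and nonnegative, and it vanishes on $\partial g(x)$. So for $s\ge1$, the set $\{U_x\le s\}$ lies in the $s$-fold dilate of $K_x$ about a subgradient. Since $\mu_x$ is proportional to $e^{-U_x}$, integration shows that
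\begin{equation}\label{eq:K}
|G(x)-g(x)-H\log\vol K_x|\le CH,
\end{equation}
and that $H\|v\|_x$ is comparable to $\max_{p\in K_x}|\ip pv|$.

(a) The first statement follows from $\partial g(x)\subseteq K_x$. The other two follow from the standard formula \cite[Section 23]{Roc}
\[
\max_{p\in K_x}\ip pv=\inf_{s>0}\frac{g(x+sv)-g(x)+H}s .
\]
For the third, take $s=1$. For the second, suppose $\max_{K_x}|\ip pv|<H/2$. Then some $s$ has $-sH/2\le g(x+sv)-g(x)\le sH/2-H$. So $s\ge1$, and convexity gives $g(x+v)-g(x)\le H/2$.

For (b) and (c), recall that linear images of $\mu_x$ are log-concave. A real log-concave variable $Z$ with $\E Z^2=s^2$ satisfies $\Pr[|Z|\le\eta s]\le C\eta$ and $\E e^{c|Z|/s}\le2$. If $\E Z=0$, it also satisfies $\Pr[Z\ge cs]\ge c$. See \cite[Section 5]{LV}.

(b) By convexity, $|\ip{\nabla G(x)}v|\le\delta H$. The variable $Z=\ip{p-\nabla G(x)}v/H$ has mean zero and $\log\E e^Z\le2\delta$. The facts above give $\E e^Z\ge\max\{1+cs^2,ce^{cs}\}$. Hence $s\le C(\sqrt\delta+\delta)$, which proves the first bound.

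For the second, suppose $\alpha=(g(x+v)-g(x))/H>0$. On $K_x$ we have $U_{x+v}\le s'=1+\alpha+C\|v\|_x$. So $\vol K_x\le(s')^D\vol K_{x+v}$. By \eqref{eq:K}, $\delta\ge\alpha-D\log s'-C$. This gives $\alpha\le C(1+\delta)$.

(c) Let $Z=\ip pv/H$ under $\mu_x$. If $\|v\|_x\le c$, then $\E e^{|Z|}\le2$. So $|G(x+v)-G(x)|\le H\log2$, and $d\mu_{x+v}/d\mu_x\ge1/8$ with probability at least $1/2$. In the second situation, $(g')^*\le g^*$ gives $\mu_x'\ge\mu_x/e$. In both situations the two measures share a constant amount of mass. The small-ball bound for one measure and Markov's inequality for the other show that their second moments are comparable in every direction.

(d) The set $K_x$ contains a translate of $\{p:|p|\le\eps,\ \ip px\ge\eps|x|-H\}$, and hence a ball of radius $\eps H/6$. It lies in a ball of radius $1/2$. Both statements follow.
\end{proof}

\end{document}
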